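# Building a Supertree from Triples and 3-Fans in O(m + n² log n) Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A rooted phylogeny relates any three species either by a triple, in which two of them are closer, or by a 3-fan, in which all three diverge together. Moore and Prosser used the ultrametric constraint to construct a tree from such relations in $O(n^4)$ time for $n$ species. For $m$ arbitrary triples and 3-fans, the bounds of the specialised algorithms contain the product $nm$. We give a deterministic algorithm that constructs a tree, or reports that none exists, in $O(m+n^2\log n)$ time. This is linear in the input once $m\ge n^2\log n$. A fan on $d$ species adds $O(\min\{d^2,n\log n\})$ to the bound, and relative divergence dates can be included for one more logarithmic factor. We also show that a running time of $O((n+m)^{2-\varepsilon})$ would give a subquadratic algorithm for sparse Büchi games.

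## 1. Introduction

Large phylogenies are often assembled from smaller trees on overlapping sets of species. An input node with more than two children can be read in two ways. A *soft* polytomy records ignorance, and the supertree may resolve it. A *hard* polytomy asserts a simultaneous divergence, and the supertree must keep it. Following Gent, Prosser, Smith, and Wei (2003), Moore and Prosser (2008) represent the supertree by an $n\times n$ ultrametric matrix and post a constraint for each triple and fan of the input. Their main theorem is that propagation alone solves this model, and their time bound is $O(n^4)$.

Without hard polytomies much faster methods are known. Henzinger, King, and Warnow (1999) implement the BUILD algorithm of Aho, Sagiv, Szymanski, and Ullman (1981) in $O(m+n^2\log n)$ time for $m$ triples. Deng and Fernández-Baca (2018) handle soft polytomies in $O(N\log^2N)$ time for a forest with $N$ nodes.

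Hard polytomies have been more expensive. The algorithm of Ng and Wormald (1996) examines the surviving constraints at each of up to $n$ levels. For $p$ input trees, Fernández-Baca, Guillemot, Shutters, and Vakati (2015) obtain $O(pn^2)$ time. Fernández-Baca and Liu (2020) obtain $O(np(\sum_i\Delta_i+\log^2(np)))$, where $\Delta_i$ is the largest out-degree in tree $i$. On $m$ triples and 3-fans, each of these bounds is at least of order $nm$. Jansson, Lingas, Rajaby, and Sung (2018) achieve linear time for *dense* inputs, which constrain every three species and so have size $\Theta(n^3)$.

We prove the bound $O(m+n^2\log n)$ for every collection of triples and 3-fans. To our knowledge this is the first bound for the general problem without the product $nm$. It improves on $nm$ whenever $m$ grows faster than $n\log n$. For example, at $m=n^2$ the bound falls from $n^3$ to $n^2\log n$.

The paper proceeds as follows. Section 2 states the problem. Section 3 designs a propagator that splits a set of species, at a cost governed by the number of species split off. Section 4 uses it to construct supertrees. Section 5 treats relative divergence dates and necessary relations, and Section 6 relates the remaining quadratic term to Büchi games.

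## 2. Background

Throughout, $L$ is a set of $n\ge2$ species and $ab$ denotes an unordered pair of distinct species. Logarithms are to base 2, and times refer to the unit-cost RAM.

### 2.1 Trees and Ultrametric Matrices

Trees are rooted, their leaves are distinct species, and every interior node has at least two children. We write $\mathrm{mrca}(a,b)$ for the most recent common ancestor of $a$ and $b$.

A symmetric matrix $M$ indexed by $L$ is *ultrametric* if $M_{ac}\ge\min\{M_{ab},M_{bc}\}$ for all $a,b,c$. Its off-diagonal entries are real, and it is convenient to put $M_{aa}=\infty$. If the interior nodes of a tree carry labels that strictly increase away from the root, then the labels of the nodes $\mathrm{mrca}(a,b)$ form an ultrametric matrix. Every ultrametric matrix arises in this way (Gusfield, 1997).

### 2.2 The Supertree Problem

**Definition 1.** *A* precedence constraint *requires $M_{ab}>M_{cd}$. The* triple *$(ab)c$ is the precedence constraint $M_{ab}>M_{ac}$ on three distinct species. A* fan *is a set $f$ of at least three species, and requires $M$ to be constant on the pairs of $f$. It is a* 3-fan *if $|f|=3$. A* solution *is an ultrametric matrix satisfying all the given constraints.*

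Whether a triple or fan holds depends only on the tree, and not on its labels.

A tree *displays* $T$ if restricting it to the leaves of $T$, and suppressing nodes with one child, gives $T$. Polytomies are therefore hard. The supertree problem asks for a tree that displays every tree of a given forest. We use the following version of the breakup of Ng and Wormald (1996).

**Lemma 1.** *Displaying $T$ is equivalent to a set of constraints, computable in linear time, with at most one triple for each interior node and one fan of size $d$ for each node of out-degree $d\ge3$.*

*Proof.* Let $\ell(v)$ be the leaf reached from $v$ by always taking the first child. For interior $v$, let $D_v=\{\ell(c):c\text{ is a child of }v\}$, and post the fan $D_v$ if $|D_v|\ge3$. If $v$ is not the root, also choose a sibling $v'$ and some $x\in D_v\setminus\{\ell(v)\}$, and post $(\ell(v)\,x)\,\ell(v')$.

A tree displaying $T$ satisfies these constraints. Conversely, in a tree satisfying them all pairs of $D_v$ have the same mrca, say $w_v$. If $u$ is the parent of $v$, then $w_u$ and $w_v$ are both ancestors of $\ell(v)$, and the triple places $w_v$ strictly lower. By induction from the leaves, all leaves of $T$ below $u$ lie below $w_u$, and those below different children of $u$ lie below different children of $w_u$. Hence the tree displays $T$. □

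## 3. Splitting a Block

We first review the top-down approach to the problem. We then introduce a summary of the fans that is cheap to maintain, and design a propagator that uses it.

### 3.1 Previous Work on Splits

We maintain a partition of $L$ into *blocks*, starting from the single block $L$. A constraint $M_{ab}>M_{cd}$ is *live* while $c$ and $d$ share a block, and $ab$ is then a *live edge*.

**Definition 2.** *A* split *of a block $X$ is a partition of $X$ such that*

1. *every live edge in $X$ lies within one part; and*
2. *every fan contained in $X$ lies within one part or meets each part at most once.*

*Its* deficit *is $|X|$ minus the size of a largest part. It is* proper *if its deficit is positive.*

To *apply* a split is to replace $X$ by its parts. This preserves two invariants: every live edge lies within a block, and every fan lies within a block or meets each block at most once. The next lemma is the standard argument behind BUILD and its extensions (Aho et al., 1981; Ng & Wormald, 1996; Bryant, Semple, & Steel, 2004).

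**Lemma 2.** *Suppose that any sequence of proper splits has been applied.*

*(a) If all blocks are singletons, let $M_{ab}$ be the position in the sequence of the split that separated $a$ from $b$. Then $M$ is a solution.*

*(b) If a solution exists and some block is not a singleton, then some block has a proper split. If in addition all precedence constraints are triples, then every non-singleton block has one.*

*Proof.* (a) The relation $M_{ab}\ge j$ says that $a$ and $b$ share a block before split $j$. It is transitive, so $M$ is ultrametric. All pairs of a fan are separated by the same split. A constraint $M_{ab}>M_{cd}$ is live when split number $M_{cd}$ is chosen, so $a$ and $b$ still share a block after that split.

(b) Let $M$ be a solution. For a non-singleton block $X$, let $\mu(X)$ be the least entry of $M$ on $X$. The relation $M_{ab}>\mu(X)$ is an equivalence on $X$ with at least two classes, and these classes satisfy condition 2.

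A live edge $ab$ in $X$ has $M_{ab}>M_{cd}\ge\mu(Y)$, where $Y$ is the block containing $c$ and $d$. Condition 1 therefore holds if $X$ minimises $\mu$. For a triple we have $Y=X$, so any $X$ will do. □

Without fans, the connected components of the live edges form a split. With fans, joining two species can force a third to join them, and this can cascade through all the constraints.

We will look for splits of small deficit first, and charge the work to the species that leave the largest part. This strategy is due to Henzinger et al. (1999), and Chatterjee and Henzinger (2012) adapted it to games. It depends on reading only a few constraints per species when the deficit is small. The obstacle here is that a species can lie in very many fans and still be split off. The next section removes this obstacle.

### 3.2 Classes and Links

Fix a threshold $\theta$, to be chosen later. A fan $f$ is *narrow* if $|f|^2\le\theta$, and *wide* otherwise. A reader interested only in 3-fans may take all fans to be narrow.

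**Definition 3.** *Take the finest equivalence relation on pairs under which all pairs of any one narrow fan are equivalent. We call its equivalence classes simply* classes. *The* span *of a class is the union of its pairs.*

*The* link *$\Lambda_y$ of a species $y$ is the partition of $L$ in which $y$ is a singleton, and other species $a,b$ share a part exactly when $ya$ and $yb$ are in the same class.*

*A set $B\subseteq L$ is* closed *if it contains every narrow fan of which it contains two members.*

Every block is closed, and so is every part of a split.

**Lemma 3.** *The following are equivalent:*

*(a) $B$ is closed;*

*(b) every class with a pair inside $B$ has its span inside $B$;*

*(c) for every $y\in B$, the set $B$ is a union of parts of $\Lambda_y$.*

*Proof.* Two pairs of a class are joined by a sequence of pairs in which consecutive pairs lie in a common narrow fan. Following this sequence shows that (a) implies (b).

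Assume (b), let $y,a\in B$ be distinct, and let $b$ share a part of $\Lambda_y$ with $a$. Then $yb$ is in the class of $ya$, so $b\in B$. This gives (c).

Assume (c), and let a narrow fan contain distinct $y,a\in B$. Each of its other members shares a part of $\Lambda_y$ with $a$, and so lies in $B$. This gives (a). □

The *current link* of $y$ agrees with $\Lambda_y$ on the block of $y$ and consists of singletons elsewhere. It is well defined by Lemma 3.

Fix a balanced binary tree with leaf set $L$, called the *index tree*. It is unrelated to the phylogeny and never changes. We identify each of its nodes with the set $I$ of leaves below it. There are $2n-1$ nodes, and each species belongs to at most $h=\lceil\log n\rceil+1$ of them.

For a node $I$, let $F_I$ be the join of the current links of the species in $I$, that is, the finest partition that they all refine. At a leaf, $F_{\{y\}}$ is the current link of $y$. At an interior node, $F_I$ is the join of the partitions at its two children. Every part of $F_I$ lies within a block. We write $F_I(z)$ for the part containing $z$.

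The algorithm rests on the following fact.

**Lemma 4.** *Let $X$ be a block, let $B\subseteq X$ be closed, and let $S=X\setminus B$. If a part of $F_I$ meets both $B$ and $S$, then $I$ meets $S$. Consequently at most $|S|h$ nodes have such a part.*

*Proof.* Suppose that $I\cap S=\emptyset$, and let $y\in I$. If $y\in B$, then $B$ is a union of parts of the current link of $y$, by Lemma 3. Otherwise $y\notin X$, and the same is true because that link has only singletons in $X$. A set that is a union of parts in each of several partitions is a union of parts of their join. □

Thus, however many fans a small set $S$ meets, only a few nodes of the index tree connect it to $B$.

Keeping connectivity summaries in a balanced tree is the sparsification idea of Eppstein, Galil, Italiano, and Nissenzweig (1997). Our search of that tree is the halving method of group testing (Du & Hwang, 2000). One may also regard the link of $y$ as edges of colour $y$, and $S$ as a set of failed colours in the sense of Petruschka, Sapir, and Tzalik (2024).

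We store the following data:

- the class of every pair, and the span of every class;
- every part of every $F_I$ as a circular list, with constant-time access from $(z,I)$ to a record for $F_I(z)$ and to the successor $\mathrm{next}_I(z)$ of $z$ in that list;
- adjacency lists of the live edges, without repetitions;
- for each species, a list in order of size of the wide fans that contain it and still lie within a block.

**Lemma 5.** *Let there be $t$ precedence constraints. The total time to initialise these data and maintain them through any sequence of proper splits is*
$$O\Big(t+n^2\log n+\sum_{f\text{ narrow}}|f|^2+\sum_{f\text{ wide}}|f|\Big).$$
*Moreover, if the $j$th split acts on $X_j$ and has deficit $\delta_j$, then*
$$\sum_j|X_j|\,\delta_j\le n^2\qquad\text{and}\qquad\sum_j\delta_j\le n\log n.\tag{1}$$

*Proof.* Split $j$ separates every member of $X_j$ from at least $\delta_j$ others, and each ordered pair is separated only once. This gives the first inequality. A species outside a chosen largest part has its block size at least halved, which gives the second.

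The classes are found as connected components of the incidence graph between pairs and narrow fans. The spans then take $O(n^2)$ time in total. Each link takes $O(n)$ time, by bucketing one row of class names. Each interior $F_I$ takes $O(n)$ time, by finding the components of the union of its children's circular lists. The wide fans are bucket sorted by size.

For each pair $ab$ we count the live constraints that make it a live edge. We file $M_{ab}>M_{cd}$ under the pair $cd$, and each wide fan under any one of its pairs. When applying a split we enumerate the newly separated pairs and process the items filed under them. We delete a live edge when its count reaches zero, and we delete a separated wide fan from its members' lists. With doubly linked lists, the total cost is $O(n^2+t+\sum_{f\text{ wide}}|f|)$.

It remains to update the partitions $F_I$. Let a split of $X$ have largest part $B$, and put $S=X\setminus B$ and $\delta=|S|$. Nothing changes outside $X$.

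- Suppose that $I$ misses $S$. By the proof of Lemma 4, $B$ is a union of parts of each current link contributing to $F_I$. Each of these links is unchanged on $B$ and becomes singletons on $S$. The same is therefore true of $F_I$, and the update takes $O(\delta)$ time.
- At most $\delta h$ nodes meet $S$. We recompute their partitions on $X$ afterwards, from the leaves upwards, in $O(|X|)$ time each.

The split costs $O(n\delta+|X|\delta h)$, and by (1) the total is $O(n^2\log n)$. □

### 3.3 Design of the Propagator

The propagator $\mathrm{SEARCH}(X,k)$ takes a block $X$ and an integer $k\ge2$. It divides $X$ into *groups*. One group $H$, which may be empty, is the *hub*, and the others are *ordinary*. The hub collects species that must lie in the largest part of any split of deficit less than $k$.

To *merge* species is to unite their groups, and the result is the hub if one of those groups was. To *absorb* a species is to unite its group with the hub.

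Narrow fans are enforced directly inside ordinary groups, which stay small. For the hub we use *probes*. A probe is a pair $(z,I)$ of a species and a node, and it watches the single species $\mathrm{next}_I(z)$. Probes descend the index tree in search of links that connect $z$ to the hub. The rules are given in Figure 1.

---

**Algorithm SEARCH$(X,k)$**

Initially $H$ is empty, all ordinary groups are singletons, no class is scanned and no part is flagged. There is one probe $(z,L)$ for each $z\in X$. Apply the following rules until nothing changes, and return the non-empty groups. Rule R2 acts immediately. Other work waits until the rule in progress has finished.

**R1.** Merge each $a\in X$ with its first $k$ live neighbours, or with all of them if there are fewer.

**R2.** If a merge creates an ordinary group with more than $k$ members, absorb it.

**R3.** If a pair $ab$ lies in an ordinary group and its class has not been scanned, *scan* the class: merge the members of its span with $a$ one at a time, stopping if $a$ enters $H$.

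**R4.** Absorb every member of a wide fan $f\subseteq X$ with $|f|>k$. When two members of a wide fan $f\subseteq X$ with $|f|\le k$ first share a group, merge all of $f$.

**R5.** If a probe $(z,I)$ has $\mathrm{next}_I(z)\in H$, *flag* the part $F_I(z)$ of $F_I$.

**R6.** If a probe $(z,I)$ has not been expanded, $z\notin H$, and $F_I(z)$ is flagged, *expand* it: create $(z,I')$ for each child $I'$ of $I$, if there are any. If $kh$ probes of $z$ have now been expanded, absorb $z$.

**R7.** If a probe $(z,\{y\})$ has been expanded and $y\in H$, absorb $z$.

*Figure 1: The propagator.*

---

The next three lemmas show that the propagator loses no split of small deficit, that its result is a split, and that it is fast.

**Lemma 6.** *The partition returned by $\mathrm{SEARCH}(X,k)$ refines every split of $X$ with deficit less than $k$.*

*Proof.* Let $P$ be such a split, let $B$ be a largest part, and put $S=X\setminus B$, so that $|S|<k$. We show by induction over the execution that every group lies within a part of $P$ and that $H\subseteq B$.

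R1 preserves this by Definition 2, and R3 preserves it by Lemma 3(b). A group absorbed by R2 is too large to lie in $S$, so it lies in $B$.

The second clause of R4 is justified by Definition 2. For the first clause, a fan in $X$ that is not within one part of $P$ has at most one member in $B$, and hence at most $|S|+1\le k$ members. A larger fan therefore lies within one part, and that part must be $B$.

Finally, suppose that a probe $(z,I)$ with $z\in S$ is expanded. The flagged part $F_I(z)$ contains a member of $H\subseteq B$, so $I$ meets $S$ by Lemma 4. Hence at most $|S|h<kh$ probes of $z$ are expanded, and R6 does not absorb $z$. If $I=\{y\}$, then $y\in S$ and so $y\notin H$. Thus R7 does not absorb $z$ either. □

**Lemma 7.** *The partition returned by $\mathrm{SEARCH}(X,k)$ is a split of $X$.*

*Proof.* No merge leaves $X$, because $X$ is closed and no live edge leaves it. Consider the groups at termination.

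Let $ab$ be a live edge in $X$. If R1 used it, then $a$ and $b$ share a group. Otherwise each of them was merged with $k$ other species, and both lie in $H$ by R2. Wide fans are dealt with by R4. It remains to show that every group is closed.

Suppose that $H$ is not closed. By Lemma 3 there are $y\in H$ and a part $Q$ of $F_{\{y\}}$ that meets both $H$ and $X\setminus H$. Let $L=I_0,I_1,\dots,I_q=\{y\}$ be the path to $y$ in the index tree, and let $Q_i$ be the part of $F_{I_i}$ containing $Q$. Then
$$X\supseteq Q_0\supseteq Q_1\supseteq\dots\supseteq Q_q=Q.$$

We claim that $(z,I_i)$ has been expanded for every $i$ and every $z\in Q_i\setminus H$. These probes exist: for $i=0$ by initialisation, and for $i>0$ by the claim for $i-1$. The circular list of $Q_i$ contains both members and non-members of $H$. Some $z\in Q_i\setminus H$ therefore has $\mathrm{next}_{I_i}(z)\in H$, so R5 has flagged $Q_i$. Since R6 no longer applies, all the probes in question have been expanded. This proves the claim.

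Taking $i=q$, we find that R7 absorbs every member of $Q\setminus H$, a contradiction. Hence $H$ is closed.

Now let $Y$ be an ordinary group containing a pair $ab$. The class of $ab$ has been scanned, starting from some pair $a'b'$. If that scan had stopped early, then $a',b'\in H$. As $H$ is closed, the whole span would lie in $H$, contrary to $a\in Y$. So the scan was completed, and the span lies in one group, which must be $Y$. By Lemma 3, $Y$ is closed. □

**Lemma 8.** *Let $w_X$ be the number of wide fans contained in $X$. After a single initialisation costing $O(n^2)$ plus $O(n)$ per wide fan, each call $\mathrm{SEARCH}(X,k)$ takes $O((|X|+w_X)\,k\log n)$ time.*

*Proof.* Each species stores the name of its group, and each group stores its size and members. When two ordinary groups merge, we rename the members of the smaller. When a group is absorbed, we rename its members. A species is renamed $O(\log n)$ times. Apart from renaming, R1 and R2 take $O(|X|k)$ time.

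*Rule R3.* Whenever a merge gives an ordinary group of at most $k$ members, we queue the pairs that it brings together. Each species occurs in fewer than $k$ queued pairs.

Consider a scan of a class $C$ after which $a$ is still outside $H$. It reads at most $2|C|$ species, and by its end every pair of $C$ has been queued. Classes are disjoint and are scanned at most once, so these scans cost $O(|X|k)$ in total.

Every other scan absorbs $a$, so there are at most $|X|$ of them. Each reads at most $k+1$ species, since those read before the last are distinct members of one ordinary group. These scans also cost $O(|X|k)$.

*Rule R4.* For the first clause, each species inspects the largest fan on its list. For the second, we use a table indexed by group name and wide fan, which records whether the group contains a member of the fan. At the start of the call, and whenever it is renamed, a species visits the entries for its fans of size at most $k$. Finding an entry already set reveals two members in one group. There are at most $w_Xk$ such incidences, so the cost is $O(|X|\log n+w_Xk\log n)$.

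*Rules R5–R7.* At most $kh$ probes of any species are expanded, so at most $|X|(2kh+1)$ probes are created. A probe $(z,I)$ waits for at most three events:

- $\mathrm{next}_I(z)$ entering $H$;
- $F_I(z)$ being flagged;
- $y$ entering $H$, if $I=\{y\}$.

For each event, we test whether it has already happened and otherwise put the probe on a list attached to that species or part. Each event happens at most once, so each probe costs constant time apart from merges.

We record all marks, lists and table entries touched by the call, and clear them at its end within the same bound. □

Lemmas 6–8 give the property that we need.

**Theorem 1.** *Given the data of Lemma 5 and the initialisation of Lemma 8, $\mathrm{SEARCH}(X,k)$ returns a split of $X$ in $O((|X|+w_X)\,k\log n)$ time. If $X$ has a proper split of deficit less than $k$, then the returned split is proper.*

## 4. Supertree Construction

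We now assume that all precedence constraints are triples. Figure 2 gives the complete algorithm.

```
Algorithm LINKBUILD
1  initialise the data of Section 3, with the single block L
2  while some block X has at least two members do
3      k ← 2;  P ← SEARCH(X,k)
4      while P is not proper and k < |X| do
5          k ← 2k;  P ← SEARCH(X,k)
6      if P is not proper then fail
7      apply P, and make its parts the children of X
8  return the tree of blocks
```

*Figure 2: Constructing a tree from triples and fans.*

**Theorem 2.** *Given $t$ triples and a collection $\mathcal F$ of fans on $n$ species, LINKBUILD with $\theta=n\log n$ deterministically constructs a tree satisfying them, or correctly reports that none exists, in time*
$$O\Big(t+n^2\log n+\sum_{f\in\mathcal F}\min\{|f|^2,\;n\log n\}\Big).$$
*In particular, $m$ triples and 3-fans take $O(m+n^2\log n)$ time and $O(m+n^2)$ space.*

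*Proof.* Every applied partition is a proper split, so a returned tree satisfies the constraints by Lemma 2(a). Every split of $X$ has deficit less than $|X|$. If line 6 fails, Theorem 1 therefore shows that $X$ has no proper split, and by Lemma 2(b) there is no solution.

Consider an iteration that applies a split of $X$ with deficit $\delta$, and let $k$ be its final parameter. We claim that $k\le2\delta$. This is immediate if $k=2$. Otherwise $\mathrm{SEARCH}(X,k/2)$ returned no proper split. By Theorem 1 every proper split of $X$ then has deficit at least $k/2$, including the one applied.

Since $k$ doubles, the searches in this iteration cost
$$O\big((|X|+w_X)\,\delta\log n\big).\tag{2}$$
By (1), the terms involving $|X|$ sum to $O(n^2\log n)$.

For the terms involving $w_X$, fix a wide fan. The blocks containing it form a decreasing chain. The deficit of each split along this chain, except the last, is at most the drop in block size. The last deficit is less than the size of the last block. These deficits sum to at most $n$, so the fan contributes $O(n\log n)$ to the sum of (2).

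There is at most one failing iteration. It has $k<2n$, and so costs $O(n^2\log n)$ plus $O(n\log n)$ per wide fan. Adding Lemma 5 and the initialisation of Lemma 8 gives the time bound.

For the space bound, all 3-fans are narrow once $n\ge5$. The classes, spans, partitions $F_I$ and queued pairs occupy $O(n^2)$ space. A call creates each of the at most $n(2n-1)$ possible probes at most once. Everything else occupies $O(m+n^2)$ space. □

**Corollary 1.** *Let a forest on $n$ species have $N$ nodes, and let $d_v$ be the out-degree of node $v$. Its supertree problem with hard polytomies can be solved deterministically in time*
$$O\Big(N+n^2\log n+\sum_v\min\{d_v^2,\;n\log n\}\Big).$$
*This is $O(N+n^2\log n)$ for bounded degrees, and $O(N\sqrt{n\log n}+n^2\log n)$ for arbitrary degrees.*

*Proof.* Apply Theorem 2 to the constraints of Lemma 1. For the last bound, use $\min\{d^2,n\log n\}\le d\sqrt{n\log n}$ and $\sum_vd_v\le N$. □

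For $p$ input trees we have $N=O(pn)$ and $\sum_vd_v^2=O(n\sum_i\Delta_i)$. Whatever the degrees, Corollary 1 therefore improves on the $O(pn^2)$ bound of Fernández-Baca et al. (2015) when $p$ grows faster than $\log n$. It improves on the bound of Fernández-Baca and Liu (2020) quoted in Section 1 when $p$ grows faster than $\sqrt{n\log n}$. For a few large trees, the earlier bounds can be smaller.

## 5. Versatility of the Propagator

Moore and Prosser (2008) value the ultrametric model because it accepts side constraints. Two of their variants carry over to the faster method.

### 5.1 Ancestral Divergence Dates

The statement that $c$ and $d$ diverged before $a$ and $b$ (Bryant et al., 2004) is the precedence constraint $M_{ab}>M_{cd}$. Section 3 already allows such constraints. The only new issue is that one block may have to wait for another to split.

**Theorem 3.** *Given $t$ arbitrary precedence constraints and a collection $\mathcal F$ of fans, a solution can be found, or shown not to exist, deterministically in time*
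$$O\Big(t+n^2\log^2n+\sum_{f\in\mathcal F}\min\{|f|^2,\;n\log^2n\}\Big).$$

*Proof.* Put $\theta=n\log^2n$, and let $w$ be the number of wide fans. For $k=2,4,8,\dots$, run $\mathrm{SEARCH}(X,k)$ on every non-singleton block. As soon as a call returns a proper split, apply it and restart with $k=2$. Stop with success when all blocks are singletons. Stop with failure when a round with $k\ge n$ finds no proper split. Theorem 1 and Lemma 2 give correctness, and the matrix is filled in as pairs are separated.

Blocks are disjoint, so a round costs $O((n+w)k\log n)$. As in Theorem 2, a split found in round $k$ has deficit at least $k/2$. By the second inequality of (1), all rounds together cost $O((n+w)n\log^2n)$, including those of a final failure. Lemma 5 accounts for the rest. □

### 5.2 Necessity

A triple or 3-fan is *necessary* if it holds in every tree satisfying the input (Daniel, 2003). To test this we express the negation of a triple by fans.

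**Lemma 9.** *Let $a,b,u$ be species with $a\ne b$, and let $d,e$ be new species. An ultrametric matrix extends to one satisfying the fans $\{a,b,d\}$, $\{a,d,e\}$ and $\{u,d,e\}$ if and only if $M_{ua}\ge M_{ab}$.*

*Proof.* The fans give $M_{ab}=M_{ad}=M_{de}=M_{ud}$, so $M_{ua}\ge\min\{M_{ud},M_{da}\}=M_{ab}$. Conversely, if $M_{ua}\ge M_{ab}$ then $u$ lies below $\mathrm{mrca}(a,b)$. Attaching $d$ and $e$ as two new children of that node satisfies all three fans. □

**Corollary 2.** *For a satisfiable collection of triples and fans, the necessity of a given triple or 3-fan can be decided within the time bound of Theorem 2.*

*Proof.* The triple $(ab)c$ is necessary exactly when adding $M_{ca}\ge M_{ab}$, by means of Lemma 9, leaves no solution. A 3-fan is necessary exactly when each of the three triples on its species, added separately, leaves no solution. □

## 6. The Quadratic Term

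Triples alone can be handled in nearly linear time, so it is natural to ask whether the term $n^2$ in Theorem 2 can be removed. We show that this would have consequences outside phylogenetics.

A *Büchi game* is played on a directed graph in which every vertex has a successor and belongs to one of two players, Max and Min. The owner of the current vertex moves a token along an edge. Max wins if a given set of *targets* is visited infinitely often, and Min wins otherwise. From every vertex one player has a winning strategy, and each player has a single memoryless strategy that wins from all of that player's winning vertices (Emerson & Jutla, 1991). The best published bounds that we know of for sparse games are quadratic up to a logarithmic factor (Chatterjee & Henzinger, 2012).

**Theorem 4.** *Suppose that, for some $0<\varepsilon\le1$, the satisfiability of $m$ triples and 3-fans on $n$ species can be decided in $O((n+m)^{2-\varepsilon})$ time. Then the winner from a given vertex of a Büchi game with $E$ edges can be found in $O(E^{2-\varepsilon})$ time.*

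*Proof.* Let $v_0$ be the given vertex. We make three linear-time transformations.

First, for each target $z$ add non-target vertices $z'$ and $z''$. Give $z''$ the owner and the successors of $z$. Make $z'$ the only successor of $z$, and let Min choose at $z'$ between $z''$ and a *restart* at $v_0$.

If Min wins the original game from $v_0$, he wins the new game from every vertex, by restarting at his first opportunity and then following his strategy. If Max wins the original game from $v_0$, she wins the new game from $v_0$ by beginning her strategy afresh after each restart, since infinitely many restarts entail infinitely many visits to targets. It therefore suffices to decide whether Min wins everywhere. By adding intermediate vertices, we may assume that Min's vertices have at most two successors.

Second, Min wins everywhere exactly when there are natural numbers $x_u$ such that

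- $x_z>x_{z'}$ for each target $z$;
- $x_u\ge x_a$ for every successor $a$ of a non-target vertex $u$ of Max;
- $x_u\ge x_a$ for some successor $a$ of each non-target vertex $u$ of Min.

These numbers are a progress measure in the sense of Jurdziński (2000). Given them, Min can ensure that $x$ never increases and drops at every target, so he wins. Conversely, fix a memoryless strategy with which Min wins everywhere. No cycle consistent with it contains a target. We may then take $x_u$ to be the largest number of targets on a consistent path from $u$.

Third, take one species per vertex and a further species $r$, with $x_r=\infty$. Each weak condition above has the form $x_u\ge\min\{x_a,x_b\}$ with $a\ne b$, where $b=r$ is allowed. Replace it by $M_{ua}\ge M_{ab}$, using Lemma 9 with two fresh species. Replace each strict condition by the triple $(zr)z'$.

If the numbers exist, then $M_{uv}=\min\{x_u,x_v\}$ for $u\ne v$ is ultrametric and satisfies all these requirements. Conversely, given a solution $M$, put $x_u=M_{ur}$. The triples give $M_{zr}>M_{zz'}=M_{z'r}$, and each weak requirement gives
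$$x_u\ge\min\{M_{ua},M_{ar}\}\ge\min\{M_{ab},M_{ar}\}\ge\min\{x_a,x_b\}.$$
Replacing the finite values by their ranks makes them natural numbers. The instance has $O(E)$ species and constraints, and the theorem follows. □

## 7. Conclusion

We have shown that a tree satisfying $m$ triples and 3-fans can be constructed deterministically in $O(m+n^2\log n)$ time. This improves the $O(n^4)$ bound of the ultrametric model, and extends the bound of Henzinger et al. (1999) for triples to inputs with 3-fans. The gain comes from Lemma 4: a small set of species is connected to a closed remainder only through the links of its own members.

The algorithm returns some solution, which need not be the least one that bounds propagation finds. It handles relative dates but not numerical ones, and we have not evaluated it empirically. Theorem 4 is a reduction, not an unconditional lower bound. We leave open whether $O(N+n^2)$ time, up to logarithmic factors, is possible for forests of unbounded degree.
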